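# Super-Resolution below the Uniqueness Threshold via Amplitude Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite spike train on a lattice of span $\Delta$ is observed through its Fourier transform on $[-\Omega,\Omega]$, with worst-case noise of $L_2$ size $\epsilon$. Its support has Rayleigh index at most $R$, and the number of spikes is unlimited. Donoho showed that such sparsity alone cannot guarantee recovery when $\Omega<2\pi$. We show that this threshold is halved if the nonzero amplitudes have modulus in a fixed interval $[1,A]$, $A>1$, and we determine the price.

For $\pi<\Omega<2\pi$ and $\Delta\to0$, the critical noise level is $\Delta^{(2R-1)\pi/(\Omega-\pi)}$, up to powers of $\log(1/\Delta)$. Below it, the support is recovered exactly and the minimax error has order $\Delta^{1-R}\epsilon$. Above it, the minimax error is infinite, even for positive trains.

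If the amplitudes come from known, bounded, uniformly separated alphabets, then for every $0<\Omega<2\pi$ recovery is exact up to noise level $\Delta^{(2R-1)2\pi/\Omega}$, again up to logarithms. This exponent is sharp for suitable two-letter alphabets that vary from site to site.

**Key Words and Phrases.** Super-resolution. Rayleigh index. Dynamic range. Support recovery. Optimal recovery. Cauchy transform. Outer functions.

## 1 Introduction

Let $\mu=\sum_k\alpha_k\delta_{k\Delta}$ be a real measure with transform $\hat\mu(\omega)=\sum_k\alpha_ke^{-i\omega k\Delta}$. We are given

$$y(\omega)=\hat\mu(\omega)+z(\omega),\qquad|\omega|\le\Omega,\qquad\|z\|_{L_2[-\Omega,\Omega]}\le\epsilon,$$

and we know that $\mu$ belongs to a class $\mathcal M$. For a discrete measure $\nu$, write $\|\nu\|_p$ for the $\ell_p$ norm of its masses, and put $\|\nu\|_{[\Omega]}=\|\hat\nu\|_{L_2[-\Omega,\Omega]}$. The best accuracy that any reconstruction rule $\tilde\mu$ can guarantee is

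$$E^*(\epsilon;\mathcal M,\Omega)=\inf_{\tilde\mu}\ \sup_{\mu\in\mathcal M}\ \sup_z\ \|\tilde\mu(y)-\mu\|_2 .$$

### 1.1 The uniqueness threshold $\Omega\ge2\pi$

Call a set *$R$-regular* if, for some integer $1\le r\le R$, it has at most $r$ points in every half-open interval of length $r$. For finite sets this is Donoho's condition that the Rayleigh index be at most $R$ [8]. Such sets have density at most one, and at most $R$ points in any half-open unit interval.

For $\Omega>4\pi$, Donoho proved that the noise amplification lies between constant multiples of $\Delta^{1-2R}$ and $\Delta^{-4R-1}$. The journal version lowers the second exponent to $2R+1$. He also showed that for $\Omega<2\pi$ there are distinct measures, on $\mathbf Z$ and on $\mathbf Z+\frac12$, with identical data.

A known support of density one needs only $\Omega>\pi$. The factor two is lost because the difference of two candidates can have density two. We ask how much of this loss remains when the amplitudes are controlled.

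### 1.2 Two amplitude constraints

The masses in Donoho's counterexample tend to zero in both directions. In support recovery one normally excludes arbitrarily faint spikes.

**Definition 1.** $\mathcal B=\mathcal B(R,\Delta,A)$ is the class of finitely supported measures on $\Delta\mathbf Z$ with $R$-regular support and $1\le|\alpha_k|\le A$ whenever $\alpha_k\ne0$.

**Definition 2.** For each $k$, let $\mathcal A_k\subset[-A,A]$ be a known alphabet which contains $0$ and whose elements differ pairwise by at least $1$. Then $\mathcal D$ is the class of finitely supported measures on $\Delta\mathbf Z$ with $R$-regular support and $\alpha_k\in\mathcal A_k$ for all $k$.

The second class covers binary trains, bounded integer amplitudes, and sources of known strength that are either present or absent. Neither class restricts the number of spikes or the location of the train.

### 1.3 Earlier work

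1. Demanet and Nguyen [7] found the exponent $2k-1$ for trains of $k$ spikes. Batenkov, Demanet, Goldman and Yomdin [2] and Li and Liao [13] showed that the cluster size governs the exponent. Their constants or separation hypotheses depend on the total number of spikes.

2. Local sparsity conditions are treated by Baiocchi, Komornik and Loreti [1], Li [12], and Chen, Lin and Zhang [6]. Applied to recovery, these results control all measures on the union of two supports. No such bound can be uniform in the length of the train for $\Omega<2\pi$ and small $\Delta$; compare Moitra [16]. The theorem of Morgenshtern and Candès [17] on positive sources also lies above this threshold.

3. Lower bounds on amplitudes are used by Batenkov, Goldman and Yomdin [3] and by Liu and Zhang [14] to obtain resolution limits for a given number of sources.

4. Without sparsity, Borwein and Erdélyi [5] showed that the least size of a nonzero polynomial with coefficients $0,\pm1$ on a short arc of length $a$ lies between $e^{-C/a}$ and $e^{-c/a}$. Binary trains therefore tolerate only noise that is exponentially small in $1/\Delta$. Related problems arise in faster-than-Nyquist signaling [15], in binary deconvolution of autoregressive filters [18], and in the recovery of integer vectors from few Fourier samples [11].

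We know of no earlier worst-case bound for $\Omega<2\pi$ that is polynomial in $\Delta$ and uniform in the number of spikes.

### 1.4 Results

We treat two cases together:

$$\text{Case B:}\quad\pi<\Omega<2\pi,\quad\theta=\frac{\Omega-\pi}{\pi};\qquad\qquad\text{Case D:}\quad0<\Omega<2\pi,\quad\theta=\frac{\Omega}{2\pi}.$$

Fix $R$, $\Omega$, $A_0>1$ and $\gamma>0$. Unless stated otherwise, the positive constants $c,C,\Delta_0$ depend only on these, and $c,C$ may change from line to line. **Throughout, $\Delta<\Delta_0$ and $A_0\le A\le\Delta^{-\gamma}$.** Put

$$L=\log(A/\Delta),\qquad\epsilon_c=A\left(\frac{\Delta^{2R-1}}{A}\right)^{1/\theta}.$$

Thus $L$ is large and $\Delta\le e^{-L/(1+\gamma)}$.

**Theorem 1.** *In Case B:*

*a. If $\epsilon\le L^{-C}\epsilon_c$, every member of $\mathcal B$ consistent with the data has the true support, and*
$$c\,\Delta^{1-R}\epsilon\le E^*(\epsilon;\mathcal B,\Omega)\le C\Delta^{1-R}\epsilon .$$

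*b. If $\epsilon\ge L^C\epsilon_c$, then $E^*(\epsilon;\mathcal B,\Omega)=\infty$. This remains true for the subclass of positive measures.*

**Theorem 2.** *In Case D:*

*a. For every choice of alphabets, $E^*(\epsilon;\mathcal D,\Omega)=0$ when $\epsilon\le L^{-C}\epsilon_c$.*

*b. There are numbers $a_k\in[1,A]$, depending on the parameters, such that for $\mathcal A_k=\{0,a_k\}$ we have $E^*(\epsilon;\mathcal D,\Omega)=\infty$ when $\epsilon\ge L^C\epsilon_c$.*

The recovery statements come from a theorem that also allows infinite trains and noise of infinite energy. Let $\|\nu\|_{\infty,\Omega}$ be the supremum of $|\int f\,d\nu|$ over Schwartz functions with spectrum in $[-\Omega,\Omega]$ and $\|f\|_{L_1}\le1$. In Case B, a *disagreement* of two measures is a point lying in exactly one support. In Case D it is a point where their masses differ.

**Theorem 3.** *Let $\mu_1,\mu_2$ satisfy Definition 1 (Case B) or Definition 2 (Case D), except that infinite supports are allowed. Suppose that some closed interval of length $L^4$ contains no disagreement, and that $\|\mu_1-\mu_2\|_{\infty,\Omega}\le L^{-C}\epsilon_c$. Then there is no disagreement anywhere.*

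The matching lower bounds come from our main construction.

**Theorem 4.** *In either case, for every sufficiently large integer $J$ there are positive measures $\mu_1,\mu_2\in\mathcal B$ whose supports differ in $2R(J+1)$ points and which satisfy*
$$\|\mu_1-\mu_2\|_{[\Omega]}\le L^C\epsilon_c,$$
*with $C$ independent of $J$. In Case D the supports are disjoint.*

Sections 2–4 prepare the upper bounds, and Sections 5–6 prepare the construction. The four theorems are proved in Section 7.

### 1.5 Interpretation

For fixed $A$, the noise exponent in Theorem 1 is

$$e(R,\Omega)=(2R-1)\,\frac{\pi}{\Omega-\pi}.$$

It tends to the single-cluster exponent $2R-1$ as $\Omega\uparrow2\pi$, and diverges as $\Omega\downarrow\pi$. Narrowing the band cannot help, so for $\Omega\le\pi$ no fixed power of $\Delta$ is a tolerable noise level. The threshold for polynomial stability on $\mathcal B$ is therefore exactly $\pi$.

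The transition is abrupt. Across a polylogarithmic range of noise levels, the error goes from $O(\Delta^R)$ to infinity. In our examples, starting and ending a disagreement costs about $\epsilon_c$, while prolonging it costs nothing. Knowing that all amplitudes are positive and equal to within one percent does not change the exponent.

## 2 Moving the Atoms of a Measure

For a real discrete measure of finite variation, let

$$\Phi_\nu(z)=\sum_t\frac{\nu\{t\}}{z-t}.$$

Multiplying $\Phi_\nu$ by a rational function cancels some poles and creates others. This moves atoms without any loss of bandwidth. The lemmas of this section are proved in Section 8.

**Lemma 1.** *Let $\Phi_\rho=Q\Phi_\nu$, where $Q$ is rational and $|Q|\le H$ on $\Im z\ge1$. For every $\Omega>0$,*
$$\|\rho\|_{[\Omega]}\le e^\Omega H\|\nu\|_{[\Omega]},\qquad\|\rho\|_{[\Omega]}\le e^\Omega\|\Phi_\rho(\cdot+i)\|_{L_2(\mathbf R)}.$$

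**Lemma 2.** *A finite $R$-regular set has injections into $\mathbf Z$ and into $\mathbf Z+\frac12$ that move points by at most $R$ and keep positive points positive. If the set contains $0$, the first can be chosen to fix $0$.*

**Lemma 3.** *Let $(s_k),(t_k)$ be finite real sequences with $|s_k|\ge\Delta$, $t_k\ne0$ and $|s_k-t_k|\le R$. Suppose that at most $2R$ terms $s_k$ lie in any half-open unit interval, and at most $m$ lie in $(-\frac12,\frac12)$. Then*
$$Q(z)=\prod_k\frac{1-z/s_k}{1-z/t_k}\qquad\text{satisfies}\qquad|Q(z)|\le C\Delta^{-m}|z|^M\quad(|\Im z|\ge1),$$
*where $C$ and the positive integer $M$ depend only on $R$.*

On a lattice we shall use the classical two-constants estimate and its converse, in the following forms. The unit circle $\mathbf T$ has total measure one.

**Lemma 4.** *Let $\Gamma\subset\mathbf T$ be an arc of measure $\theta$, and let $0<\eta\le e^{-2}$. If a polynomial $P=\sum b_kw^k$ satisfies $\|P\|_{L_2(\mathbf T)}\le1$ and $\|P\|_{L_2(\Gamma)}\le\eta$, then*
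$$|b_k|\le e^8\eta^\theta\log^k(1/\eta).$$

**Lemma 5.** *Fix $0<\theta<1$ and $c_0>0$. Let $L$ be large, $e^{-c_0L}\le\eta\le1$ and $w_0=\pm1$. Let $\Gamma$ be an arc centered at $-w_0$, of measure at most $\theta+c_0/L$. There is a real polynomial $P$ of degree at most $L^4$ with*
$$|P|\le2\text{ on }\mathbf T,\qquad|P|\le C\eta\text{ on }\Gamma,\qquad|P(0)|\ge c\eta^\theta,\qquad|P(w_0)|\ge c.$$
*The constants depend only on $\theta$ and $c_0$.*

## 3 The First Disagreement

To the left of the first disagreement, a difference of two candidates has density at most one in Case B, and it vanishes in Case D. The next inequality exploits this.

**Theorem 5.** *Let $S_1,S_2\subset\Delta\mathbf Z$ be $R$-regular, with $0\in S_2$. Let $\nu$ be a real, finitely supported measure on $S_1\cup S_2$. In Case B, assume that $0\notin S_1$ and that all atoms of $\nu$ in $(-\infty,0)$ lie in $S_1$. In Case D, assume that $\nu$ has no atoms in $(-\infty,0)$.*

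*If $\|\nu\|_1\le1$ and $\|\nu\|_{[\Omega]}\le\eta\le e^{-2}$, then*
$$|\nu\{0\}|\le C\Delta^{1-2R}\,\eta^\theta\log^C(1/\eta),$$
*where $C$ depends only on $R$.*

*Proof.* We may take $S_1,S_2$ finite. Let $U=S_1$ in Case B and $U=S_1\cap(0,\infty)$ in Case D. Let $V=S_2\cap(0,\infty)$. Then $\nu$ is carried by $U\cup\{0\}\cup V$.

By Lemma 2, map $U$ into $\mathbf Z+\frac12$ and $V$ into the positive integers. Let $(s_k)$ list $U$ and then $V$, with common points listed twice, and let $(t_k)$ list the images. Since $0\in S_2$, at most $2R-1$ terms $s_k$ lie in $(-\frac12,\frac12)$. With $Q$ as in Lemma 3, put

$$Q_1(z)=Q(z)\prod_{k=1}^{M+1}(1+z/k)^{-1}.$$

Then $Q_1(0)=1$, and $|Q_1(z)|\le C\Delta^{1-2R}/|z|$ on $\Im z\ge1$.

The rational function $Q_1\Phi_\nu$ vanishes at infinity. Its poles are simple and lie among the distinct points $t_k$ and $0,-1,\dots,-M-1$. It therefore equals $\Phi_\rho$ for a real measure $\rho$ on these points, and $\rho\{0\}=\nu\{0\}$. Since $|\Phi_\nu(x+i)|\le1$, Lemma 1 gives

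$$\|\rho\|_{[\Omega]}\le H\eta,\qquad\|\rho\|_{[2\pi]}\le H,\qquad H=C\Delta^{1-2R}.$$

In Case D all $t_k$ are positive, so $P(w)=\sum_k\rho\{k/2\}w^{k+2M+2}$ is a polynomial. It satisfies $|P(e^{-i\omega/2})|=|\hat\rho(\omega)|$. The band $|\omega|\le\Omega$ corresponds to an arc of measure $\Omega/2\pi=\theta$.

In Case B we keep only the integer atoms, and set $P(w)=\sum_k\rho\{k\}w^{k+M+1}$. This too is a polynomial, and

$$|P(e^{-i\omega})|=\tfrac12|\hat\rho(\omega)+\hat\rho(\omega-2\pi)|,\qquad0\le\omega\le2\pi.$$

Both frequencies lie in the band when $2\pi-\Omega\le\omega\le\Omega$. This is an arc of measure $(\Omega-\pi)/\pi=\theta$.

In both cases $\nu\{0\}$ is a coefficient of $P$ of index at most $2M+2$. Apply Lemma 4 to $P/H$. ∎

## 4 Interpolation on a Known Support

The following estimate is of a known type [1]. We include a proof by Donoho's method of mollified Lagrange functions.

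**Lemma 6.** *If $\Omega>\pi$ and $\nu$ is a real measure on a finite $R$-regular set $S\subset\Delta\mathbf Z$, then $\|\nu\|_2\le C\Delta^{1-R}\|\nu\|_{[\Omega]}$.*

Fix a real Schwartz function $\varphi$ with spectrum in $[-1,1]$, $\varphi(0)=1$ and $|\varphi(t)|\le Ce^{-\sqrt{|t|}}$. One choice is $\prod_{k\ge1}\sin(c_kt)/(c_kt)$, with $c_k$ proportional to $k^{-3/2}$ and $\sum c_k=1$.

*Proof.* Suppose first that $0\in S$. Map $S\setminus\{0\}$ into $\mathbf Z\setminus\{0\}$ by Lemma 2, and form $Q$ as in Lemma 3, with $m=R-1$. The function $G(z)=Q(z)\sin(\pi z)/(\pi z)$ is entire of type $\pi$. It equals $1$ at $0$ and vanishes on the rest of $S$.

The maximum principle for $G(z)/(z+2i)^M$ in $|\Im z|\le1$ gives $|G(t)|\le C\Delta^{1-R}(1+|t|)^M$ on the real axis. Put $\psi_0(t)=G(t)\varphi((\Omega-\pi)t)$.

By translation we obtain such a function $\psi_s$ for every $s\in S$. It has spectrum in $[-\Omega,\Omega]$ and satisfies $|\psi_s(t)|\le C\Delta^{1-R}/(1+(t-s)^2)$. For $f=\sum_s\nu\{s\}\psi_s$, Cauchy–Schwarz gives $\|f\|_{L_2}\le C\Delta^{1-R}\|\nu\|_2$. Finally, by Parseval,

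$$\|\nu\|_2^2=\int f\,d\nu\le\|f\|_{L_2}\|\nu\|_{[\Omega]}.\qquad∎$$

## 5 A Long Measure with Small Data

We build the examples on a slightly finer lattice and dilate them at the end. Let $\lambda$ be the least multiple of $4\Delta$ with $\lambda\ge1+4/L$. Put

$$\Delta'=\Delta/\lambda,\qquad\Omega'=\lambda\Omega.$$

Then $\frac14\mathbf Z\subset\Delta'\mathbf Z$, and $\Omega'=\Omega+O(1/L)$ stays away from $2\pi$. Let $\tau$ be the largest multiple of $\Delta'$ not exceeding $1/L$, so that $\tau\ge1/(2L)$. Define $\eta$ by

$$\eta^\theta=L^p\Delta^{2R-1}/A,\tag{1}$$

where $p\ge0$ will be fixed in Section 7.2. For small $\Delta$ we have $e^{-2RL/\theta}\le\eta\le1$. In Sections 5 and 6, the constants $c,C$ are independent of $p$ and $J$, although $\Delta_0$ may depend on $p$.

For a measure $\rho$ of finite variation on $\frac12\mathbf Z$, set

$$F_\rho(z)=\frac{\sin2\pi z}{2\pi}\,\Phi_\rho(z).$$

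This function is entire of type at most $2\pi$ and bounded in horizontal strips. It satisfies $F_\rho(k)=\rho\{k\}$ at each integer $k$.

**Lemma 7.** *There is an integer $D\le L^C$ such that, for every large integer $N$, some real measure $\rho$ of finite variation on $\frac12\mathbf Z$ has the following properties, with $F=F_\rho$.*

*(a) $\|\rho\|_{[\Omega']}\le L^C\eta$.*

*(b) Outside $[0,N]$, $\rho$ has no integer atoms. In Case D it has no atoms there at all.*

*(c) $|F|\le L^C$ on $|\Im z|\le1$.*

*(d) $|F(x)|\ge c$ for real $x\in[D,N-D]$, and $|F(k)|\ge L^{-C}\eta^\theta$ for all integers $0\le k\le N$.*

*Proof.* **Step 1: a seed.** We define a measure $\sigma$ on $\frac12\mathbf Z$ through its transform.

In Case D, apply Lemma 5 with $w_0=-1$ and $\Gamma=\{e^{-i\omega/2}:|\omega|\le\Omega'\}$, and set

$$\hat\sigma(\omega)=(1-e^{-i\omega/2})P(e^{-i\omega/2}).$$

In Case B, take $w_0=1$ and $\Gamma=\{e^{-i\omega}:2\pi-\Omega'\le\omega\le\Omega'\}$. Fix a smooth, real, even, $4\pi$-periodic function $\chi$ which vanishes for $|\omega|\le2\pi-\Omega$ and satisfies $\chi(\omega)+\chi(\omega+2\pi)=2$. It exists because $2\pi-\Omega<\pi$. Set

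$$\hat\sigma(\omega)=\chi(\omega)P(e^{-i\omega}).$$

The restriction of this $\sigma$ to $\mathbf Z$ has transform $P(e^{-i\omega})$.

In both cases $\sigma\{0\}=P(0)$ and $\bar\sigma:=\sigma(\mathbf Z)=P(w_0)$. Moreover,

$$|\hat\sigma(\omega)|\le C\eta|\sin(\omega/2)|\quad(|\omega|\le\Omega'),\qquad\sum_t(1+|t|)^2|\sigma\{t\}|\le L^C.\tag{2}$$

The second bound holds because $\sigma$ is the convolution of a fixed rapidly decreasing sequence with the coefficients of $P$. Put $n=\lfloor L^4\rfloor+1$. Outside $[0,n]$, $\sigma$ has no integer atoms, and in Case D no atoms at all.

By (2), $\sigma$ has total mass zero. Hence for $|\Im z|=1$,

$$|\Phi_\sigma(z)|=\Big|\sum_t\frac{t\,\sigma\{t\}}{z(z-t)}\Big|\le\frac{L^C}{|z|^2},$$

where we used $|z|\le(1+|t|)|z-t|$. The Phragmén–Lindelöf principle, applied to $(z+2i)^2F_\sigma(z)$, gives

$$|F_\sigma(x+iy)|\le\frac{L^C}{1+x^2},\qquad|y|\le1.\tag{3}$$

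The Fourier transform of $F_\sigma$ is thus continuous, and it vanishes for $|\omega|\ge2\pi$. By Poisson summation, $\sum_{k\in\mathbf Z}F_\sigma(x-k)$ is constant. Taking $x=0$ shows that the constant is $\bar\sigma$.

**Step 2: translates.** Let $\check\sigma$ be the reflection of $\sigma$, so that $F_{\check\sigma}(z)=F_\sigma(-z)$. Put

$$\rho=\sum_{k=0}^{N-n}\sigma*\delta_k+\sum_{k=0}^D\xi_k\,\sigma*\delta_k+\sum_{k=0}^D\xi'_k\,\check\sigma*\delta_{N-k},\qquad\xi_k,\xi_k'\in\{\pm\xi\}.$$

By (3), we can choose $D\le L^C$ so that the contribution of the first sum to $F$ is within $|\bar\sigma|/4$ of $\bar\sigma$ on $[D,N-D]$. We can then choose $\xi=L^{-C}$ so that the other two sums together contribute at most $|\bar\sigma|/4$ on the real axis, whatever the signs. This gives the first half of (d).

Take $N>2(D+n)$. Property (b) is clear, and (c) follows from (3). Property (a) follows from (2), since a sum of consecutive powers of $e^{-i\omega}$ has modulus at most $1/|\sin(\omega/2)|$.

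For an integer $0\le k\le D$, the mass $\rho\{k\}$ equals $\xi_k\sigma\{0\}$ plus a quantity determined by $\xi_0,\dots,\xi_{k-1}$. Choose the signs in order so that the two terms do not have opposite signs. Then $|\rho\{k\}|\ge\xi|\sigma\{0\}|\ge L^{-C}\eta^\theta$. Choose the $\xi_k'$ in the same way at the points $N-k$. This completes (d). ∎

Take $N=JR$. We next choose points near which $F$ has small relative variation.

**Lemma 8.** *There are points $x_0,\dots,x_J\in\Delta'\mathbf Z$ such that:*

*(a) $-\tau\le x_j-jR\le\frac14$ and $|x_{j+1}-x_j-R|\le2\tau$;*

*(b) $x_j=jR+\frac14$ for all but $L^C$ indices;*

*(c) $|F(x_j)|\ge L^{-C}\eta^\theta$, and $|F'(x)|\le L^C|F(x_j)|$ for real $x$ with $|x-x_j|\le L^{-3}$.*

*Proof.* Let $d_j=\min(jR,N-jR)$. If $d_j>D$, set

$$x_j=jR+\min\big(\tfrac14,\ \tau\lfloor(d_j-D)/R\rfloor\big).$$

Then $|F(x_j)|\ge c$, and (c) follows from Lemma 7(c) and Cauchy's estimate.

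If $d_j\le D$, let $I=[jR-\tau,jR+\tau]$ and $\beta=\max_I|F|$. Take for $x_j$ a point of $I\cap\Delta'\mathbf Z$ nearest to a maximizer. Properties (a) and (b) are now immediate.

To prove (c) for these indices, note that $\beta\ge L^{-C}\eta^\theta\ge e^{-CL}$. Let $Y$ be the Taylor polynomial of $F$ at $jR$ of degree $\lceil L\rceil$. By Lemma 7(c),

$$|F-Y|+|F'-Y'|\le L^C(4\tau)^L\le\beta\qquad\text{for }|x-jR|\le2\tau.$$

We use the inequalities of Markov and Chebyshev [4]. A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ has derivative at most $k^2$ there, and is bounded by $e^{2k\sqrt u}$ on $[-1-u,1+u]$.

The first inequality gives $|Y'|\le CL^3\beta$ on $I$. The second, applied to $Y'$ with $u\le2L^{-2}$, extends this bound to all points within $L^{-3}$ of $I$. The same bound then holds for $F'$. In particular $|F(x_j)|\ge\beta(1-CL^3\Delta)\ge\beta/2$, which proves (c). ∎

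## 6 Contracting Blocks to Clusters

The measure $\rho$ may have very small masses near $0$ and $N$. Contracting $2R$ of its atoms to a cluster of width $h$ multiplies their masses by about $h^{1-2R}$. This lets us meet the lower bound on amplitudes.

To handle $A_0$ close to $1$, we need a cluster shape that produces nearly equal masses. Fix $\kappa>1$ with $\kappa^4<A_0$. For a large integer $K$, put

$$T=\Big\{K(2l-R-1)\pm\tbinom{R-1}{l-1}^2:\ 1\le l\le R\Big\},\qquad g(z)=\prod_{t\in T}(z-t).$$

This is a set of $2R$ integers, symmetric about $0$. At either point of the $l$th pair, as $K\to\infty$,

$$|g'(t)|\sim2\tbinom{R-1}{l-1}^2\prod_{k\ne l}\big(2K(l-k)\big)^2=2(2K)^{2R-2}\big((R-1)!\big)^2=:W.$$

Fix $K$ so large that

$$\kappa^{-1}\le|g'(t)|/W\le\kappa\qquad(t\in T).\tag{4}$$

Let $\Lambda_j$ be the block of $2R$ consecutive points of $\frac12\mathbf Z$ centered at $jR+\frac14$. The blocks $\Lambda_0,\dots,\Lambda_J$ partition $\frac12\mathbf Z\cap[-\frac{R-1}2,N+\frac R2]$. Given widths $0<h_j\le L^{-4}$, we replace $\Lambda_j$ by the cluster

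$$X_j=x_j+h_jT.$$

In Case B, call the points of $\mathbf Z+\frac12$ outside the blocks *outer points*. Number them $k=0,1,\dots$ on each side, going away from the blocks. Move the $k$th outer point $t$ outward by $(R-k\tau)_+$, and call its new position $t^*$. Only $O(L)$ points move, and the $t^*$ are points of $\Delta'\mathbf Z$ at least $1-\tau$ apart. In Case D there are no outer points.

Define the rational function

$$Q(z)=\prod_{j=0}^J\frac{\prod_{t\in\Lambda_j}(z-t)}{\prod_{s\in X_j}(z-s)}\ \prod_{t\text{ outer}}\frac{z-t}{z-t^*}.$$

**Lemma 9.** *We have $Q\Phi_\rho=\Phi_\nu$ for a real measure $\nu$ of finite variation, carried by the clusters and the points $t^*$. There are constants $C_1$ and $q\ge4$, and real numbers $H_j$ independent of the widths, such that whenever all $h_j\le L^{-q}$:*

*(a) $\|\nu\|_{[\Omega']}\le L^{C_1}\eta$;*

*(b) $|\nu\{t^*\}|\le L^{C_1}$ for every outer point $t$;*

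*(c) $L^{-C_1}\eta^\theta\le|H_j|\le L^{C_1}$, and*
$$\nu\{x_j+h_jt\}=\frac{H_j}{h_j^{2R-1}g'(t)}\,\big(1+O(1/L)\big),\qquad t\in T.$$

*Proof.* By Lemma 7(b), every atom $t$ of $\rho$ is a block point or an outer point. Hence $Q(z)/(z-t)$ vanishes at infinity and has only simple poles, all at new positions. For fixed $J$ and fixed widths, the sum of the moduli of its residues is bounded in $t$. Summing the partial fraction expansions with weights $\rho\{t\}$ defines $\nu$.

Suppose that $z$ is at distance at least $1/20$ from $\frac12\mathbf Z$ and from all new positions. The logarithm of the modulus of the $j$th block factor of $Q$ is then $O((1+|z-jR|)^{-1})$. If $x_j=jR+\frac14$, the zeros and poles of this factor have the same sum, and the bound improves to $O((1+|z-jR|)^{-2})$. Each moved outer point contributes $O((1+|z-t|)^{-1})$.

By Lemma 8(b), only $L^C$ factors have the weaker decay. Their total contribution is a harmonic sum of size $O(\log L)$. Consequently, uniformly in $J$,

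$$L^{-C}\le|Q(z)|\le L^C.\tag{5}$$

Lemmas 1 and 7(a) now give (a).

About any real point, one of the circles of radius $1/10$ or $1/5$ stays at distance at least $1/20$ from $\frac12\mathbf Z$. On such a circle about $t^*$ we have $|Q\Phi_\rho|\le L^C$, by (5) and Lemma 7(c). The circle encloses no other atom of $\nu$, so Cauchy's formula gives (b).

For (c), define $G_j$ by

$$\frac{\sin2\pi z}{2\pi Q(z)}=G_j(z)\prod_{s\in X_j}(z-s).$$

The function $G_j$ is entire and has no zeros in $|z-x_j|\le1/4$. On a circle of the above kind about $x_j$, (5) gives $L^{-C}\le|G_j|\le L^C$. By the maximum principle for $G_j$ and $1/G_j$, these bounds hold inside the circle. In particular $|G_j'|\le L^C|G_j(x_j)|$ on $|z-x_j|\le1/20$.

At $s=x_j+h_jt$, the residue of $Q\Phi_\rho$ is

$$\nu\{s\}=\frac{F(s)}{G_j(s)\,h_j^{2R-1}g'(t)}.$$

By Lemma 8(c) and the bound on $G_j'$, replacing $s$ by $x_j$ in $F$ and $G_j$ changes this by a factor $1+O(L^{C-q})$.

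Let $G_j^0$ be the function $G_j$ with all widths set to zero. Since $T$ is symmetric,

$$\frac{G_j(x_j)}{G_j^0(x_j)}=\prod_{k\ne j}\ \prod_{t\in T,\ t>0}\Big(1-\frac{h_k^2t^2}{(x_j-x_k)^2}\Big)=1+O(L^{-2q}).$$

Set $H_j=F(x_j)/G_j^0(x_j)$. Its bounds follow from Lemmas 7(c) and 8(c). The constants above do not depend on $q\ge4$, so a large enough $q$ proves (c). ∎

## 7 Proofs for Section 1

### 7.1 Proof of Theorem 3

Suppose that there is a disagreement. After a reflection, a lattice translation and an exchange of indices, we may assume that $0$ is a disagreement, that $0\in\operatorname{supp}\mu_2$, and that $[-L^4,0)$ contains no disagreement.

Let $\nu$ be the restriction of $\varphi(t/L)(\mu_1-\mu_2)$ to $[-L^4,L^4]$, with $\varphi$ as in Section 4. Then $|\nu\{0\}|\ge1$ and $\|\nu\|_1\le CAL$. The restriction discards total variation at most $AL^Ce^{-L^{3/2}}$.

For this proof define $\eta$ by $\eta^\theta=L^{-b}\Delta^{2R-1}/A$, with $b>0$ to be chosen. For small $\Delta$ we have $2\le\log(1/\eta)\le2RL/\theta$. Assume that

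$$\|\mu_1-\mu_2\|_{\infty,\Omega}\le A\eta=L^{-b/\theta}\epsilon_c.$$

If $|\omega|\le\Omega-1/L$, the function $\varphi(t/L)e^{-i\omega t}$ has spectrum in $[-\Omega,\Omega]$ and $L_1$ norm $O(L)$. Thus

$$\|\nu\|_{[\Omega-1/L]}\le CAL\eta.$$

Apply Theorem 5 to $\nu/(CAL)$ at bandwidth $\Omega-1/L$. This lowers $\theta$ by less than $1/L$, and $\eta^{-1/L}\le C$. We obtain

$$1\le AL^C\Delta^{1-2R}\eta^\theta=L^{C-b},$$

with $C$ independent of $b$. Taking $b>C$ gives a contradiction. ∎

### 7.2 Proof of Theorem 4

With the constants of Lemma 9, put

$$v=C_1+(2R-1)q+1,\qquad p=v+C_1+2R,\qquad\nu^*=AL^{-v}\nu.$$

**Choice of widths.** For each $j$, consider

$$u_j(h)=\frac{AL^{-v}|H_j|}{W h^{2R-1}}$$

as $h$ increases through the multiples of $\Delta'$ in $[L\Delta',L^{-q}]$. Consecutive values have ratio $1+O(1/L)$. By (1), the first value is at least $cL^{p-v-C_1-2R+1}=cL\ge\kappa^2$. The last is at most $CA/L\le A/\kappa^2$.

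The endpoints of $[\kappa^2,A/\kappa^2]$ have ratio at least $A_0/\kappa^4>1$, so some value lies in this interval. Let $h_j$ be the corresponding width. These choices do not interfere with one another, because the $H_j$ do not depend on the widths.

By (4) and Lemma 9(c), every cluster mass of $\nu^*$ now has modulus in $[1,A]$. The signs of $g'$ alternate on $T$, so each cluster has $R$ positive and $R$ negative masses.

**The two measures.** The outer masses of $\nu^*$ have modulus at most $A/L\le(A-1)/2$. Keep finitely many of them, discarding total variation at most $A\eta$.

Give the positive cluster masses to $\mu_1'$, and the moduli of the negative cluster masses to $\mu_2'$. At each retained outer position set

$$\mu_1'\{t^*\}=\tfrac{1+A}2+\nu^*\{t^*\},\qquad\mu_2'\{t^*\}=\tfrac{1+A}2.$$

Both measures lie on $\Delta'\mathbf Z$ and have masses in $[1,A]$. Their supports differ exactly at the $2R(J+1)$ cluster points, and are disjoint in Case D. Also,

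$$\|\mu_1'-\mu_2'\|_{[\Omega']}\le2A\eta=2L^{p/\theta}\epsilon_c.$$

**Regularity.** Take $R+1$ consecutive points of either support. If they are all outer positions on one side, they span at least $R(1-\tau)$. Otherwise they cross a gap between two clusters, or between a cluster and an outer position. By Lemma 8(a) and the outward displacement, every such gap has length at least $R-3\tau$. The span is therefore always at least $R(1-3/L)$.

Let $\mu_1,\mu_2$ be the images of $\mu_1',\mu_2'$ under $t\mapsto\lambda t$. They lie on $\Delta\mathbf Z$. Their supports are $R$-regular, since $\lambda(1-3/L)\ge1$. Finally, $\|\mu_1-\mu_2\|_{[\Omega]}\le\|\mu_1'-\mu_2'\|_{[\Omega']}$. ∎

### 7.3 Proofs of Theorems 1 and 2

**Parts a.** Let $\tilde\mu$ be any member of the class consistent with the data. Parseval's relation gives

$$\|\tilde\mu-\mu\|_{\infty,\Omega}\le\|\tilde\mu-\mu\|_{[\Omega]}\le2\epsilon.$$

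Both supports are finite, so Theorem 3 applies. In Case D it gives $\tilde\mu=\mu$. In Case B the supports coincide, and Lemma 6 gives the upper bound on $E^*$.

For the lower bound in Theorem 1a, let

$$\mu_0=\tfrac{1+A}2\sum_{k=0}^{R-1}\delta_{k\Delta},\qquad\nu_0=\sum_{k=0}^{R-1}(-1)^k\tbinom{R-1}k\delta_{k\Delta}.$$

Then $\|\nu_0\|_{[\Omega]}\le C\Delta^{R-1}$. Since $\epsilon\le\epsilon_c\le\Delta^{2R-1}$, both measures $\mu_0\pm c\Delta^{1-R}\epsilon\,\nu_0$ belong to $\mathcal B$. For small $c$, both are consistent with $y=\hat\mu_0$. Any reconstruction errs by at least $c\Delta^{1-R}\epsilon$ on one of them.

**Parts b.** The data $y=\hat\mu_1$ are consistent with both measures of Theorem 4. Hence

$$E^*\ge\tfrac12\|\mu_1-\mu_2\|_2\ge\tfrac12\sqrt{2R(J+1)}.$$

Letting $J\to\infty$ proves Theorem 1b.

For Theorem 2b, translate the pairs for different $J$ along the lattice into disjoint intervals. Each site is then used by at most one measure. Let $a_k$ be the mass placed at $k\Delta$, with $a_k=1$ at unused sites. All the pairs lie in the resulting class $\mathcal D$, and the same argument applies. ∎

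## 8 Proofs for Section 2

### 8.1 Proof of Lemma 1

We have

$$\Phi_\nu(x+i)=-i\int_0^\infty e^{i\omega x}e^{-\omega}\hat\nu(\omega)\,d\omega,$$

and likewise for $\rho$. The moduli of $\hat\nu$ and $\hat\rho$ are even. The second inequality follows from Plancherel's theorem.

For the first, split the integral at $\Omega$ and write $\Phi_\nu(x+i)=f_1(x)+e^{i\Omega x}f_2(x)$, with $f_2$ in the Hardy space $H^2$ of the upper half-plane. Multiplication by $Q(\cdot+i)$ preserves $H^2$. So the part of $\Phi_\rho(\cdot+i)$ with spectrum in $[0,\Omega]$ is an orthogonal projection of $Q(\cdot+i)f_1$. Therefore

$$\|e^{-\omega}\hat\rho\|_{L_2[0,\Omega]}\le H\|e^{-\omega}\hat\nu\|_{L_2[0,\Omega]}.\qquad∎$$

### 8.2 Proof of Lemma 2

Take $r$ as in the definition of regularity. Each cell $(kr,(k+1)r]$ contains at most $r$ points of the set, exactly $r$ integers, and exactly $r$ points of $\mathbf Z+\frac12$. Match points within each cell, sending $0$ to $0$ when required. ∎

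### 8.3 Proof of Lemma 3

The counting hypotheses give

$$|Q(i)|\le\prod_k(1+s_k^{-2})^{1/2}\le C\Delta^{-m}.$$

For $y=\Im z\ge1$ we have $|z-s_k|\le(R+1)|z-t_k|$, and so

$$\Big|\frac{Q'(z)}{Q(z)}\Big|\le R(R+1)\sum_k|z-s_k|^{-2}\le\frac Cy.$$

Integrate along the polygon from $i$ to $i|z|$, then to $\Re z+i|z|$, then to $z$. This gives $\log|Q(z)/Q(i)|\le C(1+2\log|z|)$. The lower half-plane follows by conjugation. ∎

### 8.4 Proof of Lemma 4

Let $|w|=r=1/\log(1/\eta)\le\frac12$. The Poisson kernel at $w$ lies between $1-2r$ and $3$. Use $\log|P|\le\log\eta+|P|^2/\eta^2$ on $\Gamma$, and $\log|P|\le|P|^2$ elsewhere. Subharmonicity yields

$$\log|P(w)|\le(1-2r)\theta\log\eta+6\le\theta\log\eta+8.$$

Cauchy's estimate on $|w|=r$ finishes the proof. ∎

### 8.5 Proof of Lemma 5

Lengthen $\Gamma$ by an angle $1/L$ at each end, obtaining $\Gamma'$. Let $\Theta$ be the outer function with $\Theta(0)>0$ and boundary modulus $\eta$ on $\Gamma'$ and $1$ elsewhere. Then $|\Theta|=\eta^u$, where $u$ is the harmonic measure of $\Gamma'$. Its Taylor coefficients are real and bounded by $1$, and $\Theta(0)\ge c\eta^\theta$.

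Put $r=1-L^{-2}$. For $|w|=1$, the Poisson kernel at $rw$ gives mass $O(1/L)$ to the points at angular distance more than $1/L$ from $w$. Since $\eta^{1/L}\ge e^{-c_0}$, we get $|\Theta(rw)|\le C\eta$ on $\Gamma$ and $|\Theta(rw_0)|\ge c$.

Let $P$ be the Taylor polynomial of $\Theta(rw)$ of degree $\lfloor L^4\rfloor$. The truncation error on $\mathbf T$ is at most $L^2e^{-L^2}=o(\eta)$. ∎

## 9 Discussion

### 9.1 What remains open

We have determined the critical noise level only up to powers of $L$, and we do not give an efficient reconstruction algorithm.

Theorem 2a applies to the single alphabet $\{0,1\}$. There, sparsity turns the exponentially small tolerance of [5] into a polynomial one at every bandwidth. Our matching examples, however, use strengths that vary with the site. We do not know whether the exponent $(2R-1)2\pi/\Omega$ is optimal for equal strengths.

### 9.2 Sources of the method

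Combining a first nonzero coefficient with subharmonicity is the method of Borwein and Erdélyi [5]. The extremal role of outer functions goes back to Szegő; see [10]. Comparison of canonical products with the sine function is standard in nonharmonic Fourier analysis [19].

Applied directly on $\Delta\mathbf Z$, the subharmonicity argument sees an arc of measure $\Omega\Delta/\pi$. Moving the atoms to $\frac12\mathbf Z$ first replaces this by the constant $\theta$, at the cost of one factor $\Delta^{1-2R}$. Theorem 4 shows that this exchange loses only logarithms.

The matching of centers of gravity behind (5) is Donoho's internal symmetry [8], used here to make the examples arbitrarily long. The spread of agreement from one interval in Theorem 3 resembles spatial coupling in compressed sensing [9], where the signals and sensing matrices are random.

### 9.3 Trains without a beginning

Some initial agreement is needed in Theorem 3. When $1/\Delta$ is an integer, the combs $\sum_k\delta_k$ and $\sum_k\delta_{k+\Delta}$ have identical data for every $\Omega<2\pi$.

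A short guard interval is enough. If $\nu$ has period $\ell$ and Fourier coefficients $c_k$, then

$$\|\nu\|_{\infty,\Omega}\le\sum_{|k|\le\Omega\ell/2\pi}|c_k|.$$

Theorem 3 therefore applies to $R$-regular lattice trains on a circle of length $\ell$, with amplitudes of modulus in $[1,A]$, that vanish on a prescribed arc of length $L^4$. For any $\pi<\Omega<2\pi$, every such support is stably determined by about $\Omega\ell/\pi$ real measurements, although for large $\ell$ the train may have nearly $\ell$ spikes. On this class, slightly more than one measurement per spike of the fullest train suffices in the worst case.
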